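\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\Rr}{\mathbb R}
\newcommand{\M}{\mathsf M}
\newcommand{\Dy}{\mathcal D}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}{Assumption}

\title[A sharp existence criterion for collision-minimizing flows]{A sharp existence criterion for collision-minimizing crowd flows on Lipschitz domains}
\author{Claude}
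\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which boundary fluxes can be carried by a stationary crowd flow with finite total collision intensity. Ashrafyan and Gomes proved that relaxed minimizers exist for constant density on bounded simply connected planar Lipschitz domains, assuming that the flux has a finite-energy lifting. We replace this assumption by a necessary and sufficient condition on the boundary data. Consider a bounded Lipschitz domain in $\Rr^d$, $d\ge2$, a prescribed Lipschitz density bounded away from zero, and an integrable flux of mean zero. We prove that a relaxed minimizer exists if and only if a certain maximal singular integral of the flux is integrable over the boundary. The same maximal function gives two-sided bounds for the minimum. The main step is an intrinsic description of the normal traces of divergence-free fields in $BD$ and in $W^{1,1}$; the two trace spaces coincide. As a consequence, the relaxed energy is recovered by $W^{1,1}$ velocities with exactly the prescribed flux. The criterion fails for a generic continuous flux on every bounded Lipschitz domain, and for a smooth flux on a suitable planar one.
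\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Continuum models describe a crowd by a density $m$ and a velocity $v$ \cite{Hughes,MRS}. In a stationary regime on a domain $\Omega$, with boundary $\Gamma$ and outer normal $\nu$, they satisfy
\begin{equation}\label{eq:continuity}
 \div(mv)=0\quad\text{in }\Omega,\qquad mv\cdot\nu=j\quad\text{on }\Gamma,
\end{equation}
where the flux $j$ records entries and exits. Ashrafyan and Gomes \cite{AG}, adapting a construction of Saffman and Turner \cite{ST}, assigned to such a flow a total collision intensity $\mathcal J$. This is a convex functional of linear growth in the symmetric gradient $Ev$. For $m\equiv1$ on a bounded simply connected planar Lipschitz domain, they proved that relaxed minimizers exist and identified the relaxed functional \cite[Theorems~5.4--5.6]{AG}.

Their results assume that some flow of finite energy carries the flux $j$ \cite[Assumption~3]{AG}. The sufficient condition given there is that the boundary primitive of $j$ has a $C^2$ extension. Deciding when the assumption holds is an endpoint trace problem. Every integrable function on $\Gamma$ is the normal trace of a $W^{1,1}$ field, but the divergence of that field cannot always be removed without losing the integrability of $Ev$.

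On a half-plane, a stream function reduces the question to known theorems. The trace space of $W^{2,1}$ is the Besov space $B^1_{1,1}$ by a theorem of Uspenski\u{\i} \cite{Usp}; see also \cite{Dem,LS}. The work of Diening and Gmeineder \cite{DG} and of Gmeineder, Rai\c{t}\u{a} and Van Schaftingen \cite{GRVS} gives the same trace space when only the trace-free Hessian is integrable. A Lipschitz boundary cannot be flattened without destroying second derivatives. On such boundaries, higher-order traces have been described through arrays that include the derivatives, as in \cite{Barton}, or, for $H^2$, through Steklov eigenfunctions \cite{LP}. For divergence-free fields on Lipschitz domains, Gmeineder and Schiffer \cite{GS} constructed extension operators in $L^1$ and $W^{1,1}$ by a method that avoids identifying a trace space. Irving \cite{Irving} studied the normal trace space of divergence-measure fields, for which no other derivative is controlled. We know of no earlier intrinsic description of the normal traces of divergence-free $BD$ or $W^{1,1}$ fields on Lipschitz domains, even in the plane.

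We give such a description in every dimension $d\ge2$. For $x\in\Gamma$, let
\begin{equation}\label{eq:M}
 \M j(x):=\sup_K\int_\Gamma Kj\,d\sigma ,
\end{equation}
where $\sigma$ is surface measure and $K$ ranges over the compactly supported Lipschitz functions on $\Rr^d$ such that
\begin{equation}\label{eq:kernel}
 |DK(y)|\le|y-x|^{-d}\ \text{ for a.e. }y,
 \qquad
 \Bigl|\int_{\Gamma\cap B_r(x)}K\nu\,d\sigma\Bigr|\le1\ \text{ for all }r>0 .
\end{equation}
Thus $\M$ is a grand maximal function, in the spirit of \cite{FS}, over singular kernels whose cancellation is measured against the normal. Let $\Omega$ be a bounded Lipschitz domain of any topology, let $m$ be Lipschitz and positive on $\overline\Omega$, and let $j\in L^1(\Gamma)$ have mean zero. Our main result, Theorem~\ref{thm:existence}, states that
\[
 \text{a relaxed minimizer exists}\quad\Longleftrightarrow\quad \M j\in L^1(\Gamma).
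\]
In that case,
\[
 \min\mathcal J-\frac12\int_\Gamma mj\,d\sigma
 \approx\inf_R\|\M(j-mR\cdot\nu)\|_{L^1(\Gamma)},
\]
where $R$ ranges over the rigid velocity fields with $R\cdot Dm=0$ and the constants depend only on $\Omega$ and $m$. We also prove the relaxation identity in this generality, with recovery sequences in $W^{1,1}$. In the setting of \cite{AG}, this gives recovery by stream functions whose full Hessian is integrable. Such regularity is not obtained there, and by \cite{Ornstein} the energy does not control it.

The core of the paper is the trace theorem, Theorem~\ref{thm:lifting}. By duality, $\M j(x)$ is comparable to the least cost of approximating $j$ near $x$, scale by scale, by fluxes of constant velocities, with a charge for each change of velocity. To build a flow, nearby points must use the same velocity at coarse scales. The velocity at a given scale must therefore be chosen without reference to finer scales. This is the problem of chasing convex functions from the theory of online algorithms. Sellke's functional Steiner point \cite{Sellke} solves it with the loss of a dimensional factor; see also \cite{AGGT}. We then assemble the selected velocities by local solutions of the divergence equation. Once a lifting is available, the direct method proceeds as in \cite{AG} and in perfect plasticity \cite{Temam}.

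Section~\ref{sec:notation} collects notation and standard tools. Section~\ref{sec:functional} formulates the problem for prescribed density and proves coercivity. Section~\ref{sec:lifting} proves the trace theorem, and Section~\ref{sec:relaxed} treats existence and relaxation. Section~\ref{sec:examples} simplifies the criterion on more regular domains and exhibits fluxes for which it fails.

\section{Notation}\label{sec:notation}

Throughout, $d\ge2$ and $\Omega\subset\Rr^d$ is a bounded connected open set that is locally the epigraph of a Lipschitz function. We set
\[
 \delta(y):=\dist(y,\Gamma),\qquad r_0:=8\diam\Omega,\qquad r_k:=2^{-k}r_0,\qquad q:=\frac d{d-1}.
\]
Balls are open. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\Omega$ and the density $m$, and $a\approx b$ if also $b\lesssim a$. Mollifiers are smooth, even, nonnegative and compactly supported, with integral one.

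For $x\in\Gamma$ and $0<r\le r_0$, we have $\sigma(\Gamma\cap B_r(x))\approx r^{d-1}$, and $\Omega\cap B_r(x)$ contains a ball of radius comparable to $r$. Moreover, there are $r_*\in(0,r_0)$ and $\Lambda>1$ such that, for $r\le r_*$, some open set $U$ satisfies
\begin{equation}\label{eq:star}
\begin{gathered}
 \Omega\cap B_r(x)\subset U\subset\Omega\cap B_{\Lambda r}(x),\\
 U\text{ is star-shaped with respect to every point of a ball of radius }r.
\end{gathered}
\end{equation}
Indeed, if $x=0$ and $\Omega$ is locally $\{y_d>\phi(y')\}$ with $\Lip\phi\le\ell$, take $U=\{|y'|<r,\ \phi(y')<y_d<(3\ell+2)r\}$ and the ball centered at $(0,(3\ell+1)r)$.

The space $BD(\Omega)$ consists of the fields $w\in L^1(\Omega;\Rr^d)$ for which $Ew=(Dw+Dw^\top)/2$ is a finite measure, with $\|w\|_{BD}=\|w\|_{L^1}+|Ew|(\Omega)$. Let $\mathcal R$ be the space of rigid fields $y\mapsto a+Ay$, $A^\top=-A$. We use the following facts from \cite[Chapter~II]{Temam} and \cite{Bab}. The space $BD(\Omega)$ embeds continuously in $L^q$ and compactly in $L^1$, and
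\begin{equation}\label{eq:korn}
 \min_{R\in\mathcal R}\|w-R\|_{BD}\lesssim|Ew|(\Omega).
\end{equation}
There is a bounded trace operator into $L^1(\Gamma;\Rr^d)$, and the Gauss--Green formula holds. Each $w\in BD(\Omega)$ is the $L^1$ limit of fields $w_n\in C^\infty(\Omega;\Rr^d)$ with $|Ew_n|(\Omega)\to|Ew|(\Omega)$; then $|Ew_n|\to|Ew|$ weakly-$*$. For Lipschitz $f$, we have $E(fw)=fEw+w\odot Df$, where $\odot$ is the symmetrized tensor product.

We also use Bogovski\u{\i}'s theorem \cite[Lemma~III.3.1 and Theorem~III.3.1]{Galdi}. If $1<p<\infty$ and $b\in L^p(\Omega)$ has mean zero, then $b=\div z$ for some $z\in W^{1,p}_0(\Omega;\Rr^d)$ with $\|Dz\|_{L^p}\le C(\Omega,p)\|b\|_{L^p}$. The same holds on the sets $U$ in \eqref{eq:star}, with a constant depending only on $d$, $p$ and $\Lambda$.

Finally, we fix dyadic cubes on $\Gamma$, as provided by \cite[Theorem~11]{Christ}. For each $k\ge0$, there is a finite family $\Dy_k$ of disjoint relatively open sets covering $\Gamma$ up to a null set, with $\Dy_0=\{\Gamma\}$. Each $Q\in\Dy_k$, $k\ge1$, lies in a unique parent $\widehat Q\in\Dy_{k-1}$. There is $\eta>0$ such that, for $Q\in\Dy_k$ and $t>0$,
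\begin{equation}\label{eq:cubes}
\begin{gathered}
 \diam Q\le r_k/2,\qquad \sigma(Q)\approx r_k^{d-1},\\
 \sigma\bigl(\{x\in Q:\dist(x,\Gamma\setminus Q)\le tr_k\}\bigr)\lesssim t^\eta\sigma(Q).
\end{gathered}
\end{equation}
The ratio $1/2$ is obtained by repeating generations; equal sets in different generations count as different cubes. For $Q\in\Dy_k$, we fix $x_Q\in Q$ and put $B_Q:=B_{r_k}(x_Q)$. The balls of one generation have bounded overlap, and $B_Q\subset B_{\widehat Q}$. The symbol $\sum_Q$ denotes a sum over all generations. For a family $(c_Q)$ indexed by cubes, we set $c_{\widehat Q}:=0$ when $Q\in\Dy_0$.

\section{The collision functional with prescribed density}\label{sec:functional}

The following assumption is in force in the rest of the paper.

\begin{hyp}[Domain, density and flux]\label{ass:data}
The set $\Omega\subset\Rr^d$, $d\ge2$, is a bounded Lipschitz domain. The density $m$ is Lipschitz and positive on $\overline\Omega$. The flux $j\in L^1(\Gamma)$ satisfies $\int_\Gamma j\,d\sigma=0$.
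\end{hyp}

\subsection{The energy and the admissible classes}

Following \cite[Section~3]{AG}, the collision intensity of a $C^1$ velocity at $x$ is
\[
 m(x)\lim_{r\downarrow0}\frac1{|B_r|}\int_{\partial B_r(x)}m(y)
 \Bigl((v(y)-v(x))\cdot\frac{y-x}r\Bigr)^-d\mathcal H^{d-1}(y),
\]
where $a^-=\max\{-a,0\}$. By Taylor expansion, it equals $m(x)^2H(Ev(x))$, with
\[
 H(A):=\frac1{|B_1|}\int_{\mathbb S^{d-1}}(e\cdot Ae)^-\,de .
\]
Since $2a^-=|a|-a$ and $\int_{\mathbb S^{d-1}}e\cdot Ae\,de=|B_1|\tr A$,
\begin{equation}\label{eq:HN}
 H(A)=N(A)-\frac12\tr A,\qquad
 N(A):=\frac1{2|B_1|}\int_{\mathbb S^{d-1}}|e\cdot Ae|\,de .
\end{equation}
The function $N$ is a norm on symmetric matrices. For $v\in BD(\Omega)$, define
\[
 \mathcal J[v]:=\int_\Omega m^2H\Bigl(\frac{dEv}{d|Ev|}\Bigr)d|Ev|,\qquad
 \mathcal E[v]:=\int_\Omega m^2N\Bigl(\frac{dEv}{d|Ev|}\Bigr)d|Ev|\approx|Ev|(\Omega).
\]

We say that $w\in L^1(\Omega;\Rr^d)$ \emph{lifts} $j$ if
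\begin{equation}\label{eq:lift}
 \int_\Omega w\cdot D\varphi\,dy=\int_\Gamma j\varphi\,d\sigma
 \quad\text{for every Lipschitz }\varphi:\Rr^d\to\Rr .
\end{equation}
For $w\in BD(\Omega)$, this means that $\div w=0$ and $w\cdot\nu=j$. In particular, the conditions on $j$ in Assumption~\ref{ass:data} are necessary for such a field to exist. The admissible classes for \eqref{eq:continuity} are
\begin{align*}
 \mathcal B&:=\{v\in BD(\Omega):mv\text{ lifts }j\},\\
 \mathcal A&:=\{v\in\mathcal B:Ev\in L^1\},\\
 \mathcal S&:=\{v\in\mathcal B:v\in W^{1,1}(\Omega;\Rr^d),\ mv\in C^\infty(\Omega;\Rr^d)\}.
\end{align*}
Thus $\mathcal S\subset\mathcal A\subset\mathcal B$, and we do not assume that these classes are nonempty. A \emph{relaxed minimizer} is a minimizer of $\mathcal J$ on $\mathcal B$. Multiplication by $m$ is an isomorphism of $BD(\Omega)$ and of $W^{1,1}(\Omega;\Rr^d)$.

The integrand $H$ vanishes on positive semidefinite matrices, so it is not coercive. The continuity equation compensates for this.

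\begin{lemma}[The boundary term]\label{lem:null}
For every $v\in\mathcal B$, we have $\div v=-v\cdot Dm/m\in L^q(\Omega)$ and
\[
 \mathcal J[v]=\mathcal E[v]+\frac12\int_\Gamma mj\,d\sigma .
\]
\end{lemma}

\begin{proof}
The first assertion follows from $\div(mv)=0$ and the product rule. Testing \eqref{eq:lift} with a Lipschitz extension of $m$ gives
\[
 -\int_\Omega m^2\div v\,dy=\int_\Omega mv\cdot Dm\,dy=\int_\Gamma mj\,d\sigma .
\]
Now use \eqref{eq:HN}.
\end{proof}

\subsection{Normalization and coercivity}

Set
\[
 \mathcal R_m:=\{R\in\mathcal R:R\cdot Dm=0\text{ a.e. in }\Omega\},\qquad
 \mathcal K_0:=\{R\in\mathcal R_m:R\cdot\nu=0\text{ a.e. on }\Gamma\}.
\]
Let $P_0$ be the $L^2$-orthogonal projection onto $\mathcal K_0$, extended continuously to $L^1$. If $v\in\mathcal B$, then $v-P_0v$ belongs to $\mathcal B$ and has the same symmetric gradient. This is the analogue of the normalization in \cite[Proposition~4.4]{AG}.

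\begin{proposition}[Coercivity]\label{prop:coercive}
For every $v\in\mathcal B$,
\[
 \min_{R\in\mathcal R_m}\|v-R\|_{BD}\lesssim\mathcal E[v],\qquad
 \|v-P_0v\|_{BD}\lesssim\mathcal E[v]+\|j\|_{L^1(\Gamma)} .
\]
\end{proposition}

\begin{proof}
For $R\in\mathcal R$, let $p_1(R)$ be the supremum of $\int_\Omega mR\cdot D\varphi\,dy$ over $\Lip\varphi\le1$. Let $p_0(R)$ be the same supremum restricted to $\varphi\in C_c^\infty(\Omega)$. These are seminorms on the finite-dimensional space $\mathcal R$, with kernels $\mathcal K_0$ and $\mathcal R_m$, respectively. Each is therefore comparable to the distance from its kernel.

By \eqref{eq:korn}, there is $R\in\mathcal R$ with $\|v-R\|_{BD}\lesssim\mathcal E[v]$. Since $mv$ lifts $j$ and $j$ has mean zero,
\[
 p_0(R)\lesssim\|v-R\|_{L^1},\qquad p_1(R)\lesssim\|v-R\|_{L^1}+\|j\|_{L^1(\Gamma)} .
\]
This bounds the distances from $v$ to $\mathcal R_m$ and to $\mathcal K_0$ as required. Finally, $P_0$ is a bounded projection of $BD(\Omega)$ onto $\mathcal K_0$, so $\|v-P_0v\|_{BD}$ is comparable to the latter distance.
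\end{proof}

\section{Finite-energy liftings}\label{sec:lifting}

The density plays no role in this section, and all constants depend only on $\Omega$.

\subsection{The maximal function and its dual form}

We call a compactly supported Lipschitz function satisfying \eqref{eq:kernel} a \emph{kernel at $x$}. Integration along rays shows that it satisfies $|K(y)|\le|y-x|^{1-d}$.

The function $\M j:\Gamma\to[0,\infty]$ in \eqref{eq:M} is Borel. To see this, let $(G_i)$ be dense, in the uniform norm, in the set of compactly supported Lipschitz functions with $|DG(z)|\le|z|^{-d}$. Then
\[
 \M j(x)=\sup_i\frac{\int_\Gamma G_i(y-x)j(y)\,d\sigma(y)}
 {\max\bigl\{1,\ \sup_{r\in\mathbb Q,\,r>0}\bigl|\int_{\Gamma\cap B_r(x)}G_i(y-x)\nu(y)\,d\sigma(y)\bigr|\bigr\}} .
\]

For a ball $B$ of radius $r$, let $\mathcal T(B)$ be the set of functions $\varphi$ on $\Rr^d$ that vanish outside $B$ and satisfy $\Lip\varphi\le r^{-d}$. These functions are bounded by $r^{1-d}$. For $f\in L^1(\Gamma)$, define the seminorm
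\begin{equation}\label{eq:seminorm}
 [f]_B:=\max_{\varphi\in\mathcal T(B)}\int_\Gamma\varphi f\,d\sigma
 \le r^{1-d}\int_{\Gamma\cap B}|f|\,d\sigma ,
\end{equation}
and write $[f]_Q:=[f]_{B_Q}$. Local distances of this kind are used in \cite{Tolsa}. The number $[j-c\cdot\nu]_B$ measures how far $j$ is, in $B$, from the flux of the constant velocity $c$.

\begin{lemma}[Dual form]\label{lem:dual}
Let $x\in\Gamma$, and let $B^k=B_{r_k}(x_k)$ with $|x_k-x|\le r_k/2$ for $k\ge0$. With $c_{-1}:=0$, set
\[
 \Theta_n:=\min_{c_0,\dots,c_n\in\Rr^d}\ \sum_{k=0}^n\bigl([j-c_k\cdot\nu]_{B^k}+|c_k-c_{k-1}|\bigr).
\]
Then $\M j(x)\approx\sup_n\Theta_n$.
\end{lemma}

\begin{proof}
Let $K$ be a kernel at $x$. Let $\chi_k$ be the average of the indicator functions of $B_r(x)$ over $r\in(r_k/8,r_k/4)$. Then $\Lip\chi_k=8/r_k$ and $\chi_0=1$ on $\Gamma$. Put
\[
 \varphi_k:=K(\chi_k-\chi_{k+1})\quad(0\le k<n),\qquad \varphi_n:=K\chi_n .
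\]
These functions add up to $K$ on $\Gamma$, and $\varphi_k$ vanishes outside $B^k$. For $k<n$, we have $|y-x|\approx r_k$ on the support of $\varphi_k$, so $\Lip\varphi_k\lesssim r_k^{-d}$. Since $d\ge2$, we can fix $n$ so large that
\[
 \Lip\varphi_n\le\Lip K+8\|K\|_\infty/r_n\le r_n^{-d}.
\]
Set $\xi_k:=\int_\Gamma K\chi_k\nu\,d\sigma$ for $k\le n$, and $\xi_{n+1}:=0$. By \eqref{eq:kernel}, $|\xi_k|\le1$, and
\begin{equation}\label{eq:xi}
 \int_\Gamma\varphi_k\nu\,d\sigma=\xi_k-\xi_{k+1}\qquad(0\le k\le n).
\end{equation}
For any $c_0,\dots,c_n$, summation by parts gives
\begin{equation}\label{eq:lagrangian}
 \int_\Gamma Kj\,d\sigma=\sum_{k=0}^n\Bigl(\int_\Gamma\varphi_k(j-c_k\cdot\nu)\,d\sigma+\xi_k\cdot(c_k-c_{k-1})\Bigr).
\end{equation}
Hence $\int_\Gamma Kj\,d\sigma\lesssim\Theta_n$.

For the converse, fix $n$. The sum defining $\Theta_n$ is the maximum of the right-hand side of \eqref{eq:lagrangian} over all $\varphi_k\in\mathcal T(B^k)$ and $|\xi_k|\le1$. This set is convex, and compact by the Arzel\`a--Ascoli theorem. The expression is continuous and affine separately in $(\varphi,\xi)$ and in $c$. By the minimax theorem \cite{Sion}, we may exchange the infimum over $c$ with this maximum. The infimum is $-\infty$ unless \eqref{eq:xi} holds, with $\xi_{n+1}=0$. Thus there are $\varphi_k\in\mathcal T(B^k)$ and $|\xi_k|\le1$ that satisfy \eqref{eq:xi} and
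\[
 \Theta_n=\int_\Gamma Kj\,d\sigma,\qquad K:=\sum_{k=0}^n\varphi_k .
\]
Since $B^k\subset B_{2r_k}(x)$, for almost every $y$,
\[
 |DK(y)|\le\sum_{2r_k>|y-x|}r_k^{-d}\lesssim|y-x|^{-d}.
\]
In $\int_{\Gamma\cap B_r(x)}K\nu\,d\sigma$, the terms with $2r_k\le r$ telescope by \eqref{eq:xi} to a vector of length at most one. The remaining terms contribute at most $Cr^{d-1}\sum_{2r_k>r}r_k^{1-d}\lesssim1$. Hence $K/C$ is a kernel at $x$, and $\Theta_n\lesssim\M j(x)$.
\end{proof}

\subsection{Necessity}

We need a Korn--Poincar\'e inequality with a weight that vanishes on $\Gamma$. It is of the type proved for the gradient in \cite{BS}, and we derive it from an integral representation in the manner of \cite{Resh}.

\begin{lemma}[Weighted approximation]\label{lem:weighted}
Let $w\in BD(\Omega)$, $x\in\Gamma$ and $0<r\le r_*$. There is an affine map $L:\Rr^d\to\Rr^d$ such that
\[
 \int_{\Omega\cap B_r(x)}|w-L|\,dy\lesssim\int_{\Omega\cap B_{\Lambda r}(x)}\delta\,d|Ew| .
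\]
\end{lemma}

\begin{proof}
Let $U$ be as in \eqref{eq:star}, star-shaped with respect to $B_r(z_0)$, and let $\delta_U:=\dist(\cdot,\Rr^d\setminus U)\le\delta$. Take $\rho\in C_c^\infty(B_{r/2}(z_0))$ with $\int\rho=1$ and $|D\rho|\lesssim r^{-d-1}$. Define
\[
 L(y):=\int\bigl(w(z)\cdot(y-z)\bigr)D\rho(z)\,dz .
\]
Suppose first that $w$ is smooth in $\Omega$. Integration by parts gives $\int(w(y)\cdot(y-z))D\rho(z)\,dz=w(y)$. For $y\in U$ and $z\in B_{r/2}(z_0)$,
\[
 (w(y)-w(z))\cdot(y-z)=\int_0^1(y-z)\cdot Ew\bigl((1-t)y+tz\bigr)(y-z)\,dt .
\]
Multiplying by $D\rho(z)$ and integrating, we obtain
\[
 \int_U|w-L|\,dy\lesssim r^{1-d}\int_0^1\!\int_U\int_{B_{r/2}(z_0)}\bigl|Ew\bigl((1-t)y+tz\bigr)\bigr|\,dz\,dy\,dt .
\]
By star-shapedness, the point $p=(1-t)y+tz$ satisfies $\delta_U(p)\ge tr/2$. Use $p$ as a variable in place of $y$ when $t\le1/2$, and in place of $z$ when $t>1/2$. The Jacobian factor is at most $2^d$, and the other variable ranges over a set of measure at most $Cr^d$. Therefore
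\[
 \int_U|w-L|\,dy\lesssim r\int_0^1\!\int_{\{\delta_U\ge tr/2\}}|Ew|\,dp\,dt\le2\int_\Omega\delta_U\,d|Ew| .
\]
Since $\delta_U\in C_0(\Omega)$ and $L$ depends continuously on $w\in L^1$, the inequality between the outer terms extends to $BD(\Omega)$ by smooth approximation.
\end{proof}

\begin{proposition}[Pointwise bound]\label{prop:necessity}
If $w\in BD(\Omega)$ lifts $j$, then, for every $x\in\Gamma$,
\begin{equation}\label{eq:pointwise}
 \M j(x)\lesssim\|w\|_{L^1(\Omega)}+\int_\Omega\frac{\delta(y)}{|x-y|^d}\,d|Ew|(y).
\end{equation}
Consequently, $\|\M j\|_{L^1(\Gamma)}\lesssim\|w\|_{BD}$.
\end{proposition}

\begin{proof}
Let $B^k:=B_{r_k}(x)$. If $r_k\le r_*$, let $L_k$ be the map of Lemma~\ref{lem:weighted} at radius $r_k$. Otherwise let $L_k:=0$; in particular, $L_0=0$. Write
\[
 L_k(y)=c_k+A_k(y-x),\qquad e_k:=r_k^{-d}\int_{\Omega\cap B^k}|w-L_k|\,dy .
\]
Since $\sum_{\Lambda r_k>|x-y|}r_k^{-d}\lesssim|x-y|^{-d}$, the sum $\sum_ke_k$ is at most a constant times the right-hand side of \eqref{eq:pointwise}.

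The set $\Omega\cap B^k$ contains a ball of radius comparable to $r_k$. Comparing $L_k$ with $L_{k-1}$ on that ball gives
\[
 |c_k-c_{k-1}|+r_k|A_k-A_{k-1}|\lesssim e_k+e_{k-1}\qquad(k\ge1).
\]
It follows that
\[
 \sum_kr_k|A_k|\le2\sum_{i\ge1}r_i|A_i-A_{i-1}|\lesssim\sum_ke_k .
\]
Because $w-c_k$ lifts $j-c_k\cdot\nu$,
\[
 [j-c_k\cdot\nu]_{B^k}\le r_k^{-d}\int_{\Omega\cap B^k}|w-c_k|\,dy\lesssim e_k+r_k|A_k| .
\]
Lemma~\ref{lem:dual} now yields \eqref{eq:pointwise}. Summation over dyadic annuli about $y$ gives $\int_\Gamma|x-y|^{-d}\,d\sigma(x)\lesssim1/\delta(y)$, and the last assertion follows from Tonelli's theorem.
\end{proof}

\subsection{Selection of local velocities}

The optimal $c_k$ in Lemma~\ref{lem:dual} may depend on the behavior of $j$ at scales much smaller than $r_k$. The next lemma removes this dependence. It is due to Sellke \cite[Theorem~1.1]{Sellke}, who obtains the constant $d+1$. We include a discrete version of his argument without tracking the constant.

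\begin{lemma}[Chasing convex functions]\label{lem:chase}
There is a rule that assigns to each sequence of convex functions $f_k:\Rr^d\to[0,\infty)$, $k\ge0$, points $s_k\in\Rr^d$ with the following properties. The point $s_k$ depends only on $f_0,\dots,f_k$, and, with $s_{-1}=c_{-1}=0$,
\[
 \sum_{k=0}^n\bigl(f_k(s_k)+|s_k-s_{k-1}|\bigr)
 \le C_d\min_{c_0,\dots,c_n}\sum_{k=0}^n\bigl(f_k(c_k)+|c_k-c_{k-1}|\bigr)
\]
for every $n$.
\end{lemma}

\begin{proof}
For $|\theta|<1$, let $V_{-1}(\theta):=0$ and
\[
 V_k(\theta):=\min_{c_0,\dots,c_k}\Bigl\{\sum_{i=0}^k\bigl(f_i(c_i)+|c_i-c_{i-1}|\bigr)+\theta\cdot c_k\Bigr\}.
\]
The minimum exists because the expression is continuous and at least $(1-|\theta|)\sum_i|c_i-c_{i-1}|$. Testing with a minimizer for $\theta=0$ gives $V_k(\theta)\le2V_k(0)$.

The function $V_k$ is concave, and the last entry of any minimizer is a supergradient at $\theta$. That entry therefore equals $DV_k(\theta)$ for almost every $\theta$. Since $|c_k-c_{k-1}|+\theta\cdot c_k\ge\theta\cdot c_{k-1}$,
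\[
 V_k-V_{k-1}\ge f_k(DV_k)\ge0\quad\text{a.e. in }B_1(0).
\]
Fix a mollifier $\rho\in C_c^\infty(B_1(0))$ and set
\[
 s_k:=\int\rho\,DV_k\,d\theta=-\int V_k\,D\rho\,d\theta .
\]
Apply Jensen's inequality to the first formula and the triangle inequality to the second. This gives
\[
 f_k(s_k)+|s_k-s_{k-1}|\le\int(\rho+|D\rho|)(V_k-V_{k-1})\,d\theta .
\]
The sum over $k\le n$ is at most $2(1+\|D\rho\|_{L^1})V_n(0)$.
\end{proof}

For a family $c=(c_Q)$ of vectors in $\Rr^d$, define
\[
 \Sigma(c):=\sum_Q\sigma(Q)\bigl([j-c_Q\cdot\nu]_Q+|c_Q-c_{\widehat Q}|\bigr).
\]

\begin{proposition}[Dyadic form]\label{prop:dyadic}
We have $\|\M j\|_{L^1(\Gamma)}\approx\inf_c\Sigma(c)$, where both sides may be infinite.
\end{proposition}

\begin{proof}
Almost every $x\in\Gamma$ lies in exactly one cube $Q_k=Q_k(x)$ of each generation. The balls $B_{Q_k}$ satisfy the hypothesis of Lemma~\ref{lem:dual}, and
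\[
 \Sigma(c)=\int_\Gamma\sum_{k\ge0}\bigl([j-c_{Q_k}\cdot\nu]_{Q_k}+|c_{Q_k}-c_{\widehat{Q_k}}|\bigr)\,d\sigma(x).
\]
That lemma gives $\|\M j\|_{L^1}\lesssim\Sigma(c)$ for every $c$.

Conversely, apply Lemma~\ref{lem:chase} to the functions $f_k(a):=[j-a\cdot\nu]_{Q_k(x)}$. The cube $Q_k(x)$ determines $f_0,\dots,f_k$, and hence $s_k$. We may thus define $c_{Q_k(x)}:=s_k$. By Lemmas~\ref{lem:chase} and~\ref{lem:dual}, the integrand above is then at most $C\,\M j(x)$.
\end{proof}

\subsection{Construction of a lifting}

\begin{proposition}[Assembly of local velocities]\label{prop:assembly}
If $\Sigma(c)<\infty$, then $j$ has a lifting $w\in W^{1,1}(\Omega;\Rr^d)$ with $\|w\|_{W^{1,1}}\lesssim\Sigma(c)$.
\end{proposition}

\begin{proof}
\noindent\textbf{Neighboring cubes.}
For $Q\in\Dy_k$ and $Q'\in\Dy_{k+1}$, write $Q\sim Q'$ if $B_Q\cap B_{Q'}\ne\varnothing$. Let $Q''\in\Dy_k$ be the parent of $Q'$. A given cube occurs as $Q$, $Q'$ or $Q''$ in a bounded number of such pairs. We claim that
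\begin{equation}\label{eq:neighbors}
 \sum_{Q\sim Q'}\sigma(Q)\,|c_{Q'}-c_Q|\lesssim\Sigma(c),
\end{equation}
where the sum runs over all generations. The terms $|c_{Q'}-c_{Q''}|$ appear in $\Sigma(c)$, so it suffices to estimate $|c_{Q''}-c_Q|$. This quantity is at most the sum of $|c_P-c_{\widehat P}|$ over the cubes $P\in\Dy_i$, $i\le k$, that contain exactly one of $Q$ and $Q''$.

Since $|x_Q-x_{Q'}|<3r_k/2$, each point of either $Q$ or $Q''$ is within distance $2r_k$ of the other cube. The cube contained in $P$ therefore lies in $\{x\in P:\dist(x,\Gamma\setminus P)\le2r_k\}$. By \eqref{eq:cubes}, the total coefficient of $|c_P-c_{\widehat P}|$ is at most
\[
 C\sum_{k\ge i}2^{-\eta(k-i)}\sigma(P)\lesssim\sigma(P).
\]
This proves \eqref{eq:neighbors}.

\medskip\noindent\textbf{Approximation of the flux.}
For $Q\in\Dy_k$, put
\[
 g_Q(y):=\max\Bigl\{1-\frac{|y-x_Q|}{r_k},0\Bigr\},\qquad
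 \theta_Q:=\frac{g_Q}{\max\{1/2,\sum_{P\in\Dy_k}g_P\}} .
\]
Then $0\le\theta_Q\le1$, $\theta_Q$ vanishes outside $B_Q$, $\Lip\theta_Q\lesssim1/r_k$, and $\sum_{Q\in\Dy_k}\theta_Q=1$ on $\Gamma$. Let $\omega_Q:=\mathbf 1_{\Omega\cap B_Q}/|\Omega\cap B_Q|$ and $\langle\varphi\rangle_Q:=\int\varphi\,\omega_Q\,dy$. For Lipschitz functions $\zeta$ and $\varphi$, define
\[
 T_Q^\zeta(\varphi):=\int_\Gamma\zeta\varphi\,c_Q\cdot\nu\,d\sigma
 +\langle\varphi\rangle_Q\int_\Gamma\zeta\,(j-c_Q\cdot\nu)\,d\sigma,
 \qquad T_k:=\sum_{Q\in\Dy_k}T_Q^{\theta_Q}.
\]
We have
\[
 \int_\Gamma j\varphi\,d\sigma-T_k(\varphi)
 =\sum_{Q\in\Dy_k}\int_\Gamma\theta_Q\bigl(\varphi-\langle\varphi\rangle_Q\bigr)(j-c_Q\cdot\nu)\,d\sigma .
\]
The function $\theta_Q(\varphi-\langle\varphi\rangle_Q)$ vanishes outside $B_Q$, and its Lipschitz constant is at most $C\Lip\varphi$. Hence
\begin{equation}\label{eq:Tk}
 \Bigl|\int_\Gamma j\varphi\,d\sigma-T_k(\varphi)\Bigr|
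 \lesssim\Lip\varphi\sum_{Q\in\Dy_k}r_k^d\,[j-c_Q\cdot\nu]_Q
 \lesssim r_k\,\Sigma(c)\Lip\varphi .
\end{equation}
Let $c_\Gamma$ be the vector attached to the cube of generation zero. Since $j$ and $\nu$ have mean zero,
\begin{equation}\label{eq:T0}
 T_0(\varphi)=\int_\Gamma\varphi\,c_\Gamma\cdot\nu\,d\sigma=\int_\Omega c_\Gamma\cdot D\varphi\,dy .
\end{equation}
Moreover, $T_Q^\zeta$ is linear in $\zeta|_\Gamma$, so
\begin{equation}\label{eq:telescope}
 T_{k+1}-T_k=\sum_{Q\in\Dy_k,\ Q\sim Q'}\bigl(T_{Q'}^{\theta_Q\theta_{Q'}}-T_Q^{\theta_Q\theta_{Q'}}\bigr).
\end{equation}

\medskip\noindent\textbf{Local fields.}
Fix $Q\sim Q'$ with $Q\in\Dy_k$. Set $\zeta:=\theta_Q\theta_{Q'}$ and $h:=\zeta\,(c_{Q'}-c_Q)$. By the Gauss--Green formula,
\[
 (T_{Q'}^\zeta-T_Q^\zeta)(\varphi)=\int_\Omega h\cdot D\varphi\,dy+\int_\Omega b\varphi\,dy,
\]
where
\[
 b:=\div h+\omega_{Q'}\int_\Gamma\zeta\,(j-c_{Q'}\cdot\nu)\,d\sigma-\omega_Q\int_\Gamma\zeta\,(j-c_Q\cdot\nu)\,d\sigma .
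\]
Both $T_Q^\zeta(1)$ and $T_{Q'}^\zeta(1)$ equal $\int_\Gamma\zeta j\,d\sigma$, so $\int_\Omega b\,dy=0$. The function $b$ vanishes outside $B_{2r_k}(x_Q)$. Since $\zeta$ vanishes outside $B_Q\cap B_{Q'}$ and $\Lip\zeta\lesssim1/r_k$,
\begin{equation}\label{eq:local}
 \|h\|_{W^{1,1}}+r_k^d\|b\|_{L^\infty}
 \lesssim r_k^{d-1}\bigl(|c_{Q'}-c_Q|+[j-c_Q\cdot\nu]_Q+[j-c_{Q'}\cdot\nu]_{Q'}\bigr).
\end{equation}

If $2r_k\le r_*$, apply Bogovski\u{\i}'s theorem with $p=2$ on the set $U$ of \eqref{eq:star} for $x=x_Q$ and $r=2r_k$, and extend the solution by zero. For the finitely many other values of $k$, apply it on $\Omega$. In both cases, the H\"older and Poincar\'e inequalities give $z\in W_0^{1,1}(\Omega;\Rr^d)$ with
\[
 \div z=b,\qquad\|z\|_{W^{1,1}}\lesssim r_k^d\|b\|_{L^\infty}.
\]
The field $w_{Q,Q'}:=h-z$ then satisfies
\[
 \int_\Omega w_{Q,Q'}\cdot D\varphi\,dy=(T_{Q'}^\zeta-T_Q^\zeta)(\varphi).
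\]

By \eqref{eq:neighbors} and \eqref{eq:local}, the series $w:=c_\Gamma+\sum_{Q\sim Q'}w_{Q,Q'}$ converges absolutely in $W^{1,1}$, and $\|w\|_{W^{1,1}}\lesssim\Sigma(c)$. By \eqref{eq:Tk}--\eqref{eq:telescope},
\[
 \int_\Omega w\cdot D\varphi\,dy=\lim_{k\to\infty}T_k(\varphi)=\int_\Gamma j\varphi\,d\sigma .\qedhere
\]
\end{proof}

\begin{theorem}[Normal traces of divergence-free fields]\label{thm:lifting}
Let $\Omega\subset\Rr^d$, $d\ge2$, be a bounded Lipschitz domain, and let $j\in L^1(\Gamma)$ have mean zero. The following are equivalent:
\begin{enumerate}
\item[(i)] $j$ has a lifting in $BD(\Omega)$;
\item[(ii)] $j$ has a lifting in $W^{1,1}(\Omega;\Rr^d)$;
\item[(iii)] $\M j\in L^1(\Gamma)$.
\end{enumerate}
With infima taken over the liftings of $j$, and constants depending only on $\Omega$,
\[
 \inf\|w\|_{BD}\approx\inf\|w\|_{W^{1,1}}\approx\|\M j\|_{L^1(\Gamma)} .
\]
\end{theorem}

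\begin{proof}
Use the convention $\inf\varnothing=+\infty$. Propositions~\ref{prop:necessity}, \ref{prop:assembly} and~\ref{prop:dyadic} give
\[
 \|\M j\|_{L^1}\lesssim\inf\|w\|_{BD}\lesssim\inf\|w\|_{W^{1,1}}\lesssim\inf_c\Sigma(c)\lesssim\|\M j\|_{L^1}.\qedhere
\]
\end{proof}

\section{The relaxed variational problem}\label{sec:relaxed}

\subsection{Compactness and existence}

\begin{lemma}[Closedness and lower semicontinuity]\label{lem:lsc}
Let $v_n\in\mathcal B$ converge to $v$ in $L^1$, with $\liminf_n\mathcal J[v_n]<\infty$. Then $v\in\mathcal B$ and $\mathcal J[v]\le\liminf_n\mathcal J[v_n]$.
\end{lemma}

\begin{proof}
Pass to a subsequence realizing the lower limit. By Lemma~\ref{lem:null}, $|Ev_n|(\Omega)$ is bounded. Hence $v\in BD(\Omega)$ and $Ev_n\to Ev$ weakly-$*$. Identity \eqref{eq:lift} passes to the limit, so $v\in\mathcal B$. If $N^*$ denotes the norm dual to $N$, then $\mathcal E[v]$ is the supremum of $\int_\Omega S:dEv$ over the continuous compactly supported symmetric fields $S$ with $N^*(S)\le m^2$. Thus $\mathcal E[v]\le\liminf_n\mathcal E[v_n]$, and Lemma~\ref{lem:null} completes the proof.
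\end{proof}

\begin{theorem}[Existence criterion and size of the minimum]\label{thm:existence}
Under Assumption~\ref{ass:data}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mathcal J$ has a minimizer on $\mathcal B$;
\item[(ii)] $\mathcal B\ne\varnothing$;
\item[(iii)] $\M j\in L^1(\Gamma)$.
\end{enumerate}
When they hold, the sets $\{v\in\mathcal B:\mathcal J[v]\le t,\ P_0v=0\}$, $t\ge0$, are compact in $L^1(\Omega;\Rr^d)$, and
\begin{equation}\label{eq:size}
 \min_{\mathcal B}\mathcal J-\frac12\int_\Gamma mj\,d\sigma
 \approx\inf_{R\in\mathcal R_m}\|\M(j-mR\cdot\nu)\|_{L^1(\Gamma)},
\end{equation}
with constants depending only on $\Omega$ and $m$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lifting} shows that (ii) and (iii) are equivalent, and (i) implies (ii). By Lemma~\ref{lem:null} and Proposition~\ref{prop:coercive}, each normalized sublevel is bounded in $BD(\Omega)$. By Lemma~\ref{lem:lsc}, it is closed in $L^1$, and hence compact. If (ii) holds, take a minimizing sequence $(v_n)$ and replace it by $(v_n-P_0v_n)$. A subsequence converges in $L^1$, and its limit is a minimizer by Lemma~\ref{lem:lsc}.

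The left-hand side of \eqref{eq:size} equals $\min_{\mathcal B}\mathcal E$. For $R\in\mathcal R_m$, the field $mR$ is divergence-free, so $j_R:=j-mR\cdot\nu$ has mean zero. A field $v\in BD(\Omega)$ belongs to $\mathcal B$ exactly when $m(v-R)$ lifts $j_R$. Theorem~\ref{thm:lifting} therefore gives
\[
 \inf_{v\in\mathcal B}\|v-R\|_{BD}\approx\|\M j_R\|_{L^1(\Gamma)} .
\]
Take the infimum over $R\in\mathcal R_m$. Proposition~\ref{prop:coercive} and the identity $ER=0$ give $\min_{R\in\mathcal R_m}\|v-R\|_{BD}\approx\mathcal E[v]$ on $\mathcal B$, which proves \eqref{eq:size}.
\end{proof}

\subsection{Recovery by Sobolev velocities with the prescribed flux}

The first step of the next proof is the usual interior smoothing, as in \cite{Temam} and \cite[Theorem~5.5]{AG}, with a correction of the divergence. The last step is de Rham's regularization \cite{deRham}. Theorem~\ref{thm:lifting} supplies the step between them.

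\begin{theorem}[Flux-preserving recovery]\label{thm:recovery}
Under Assumption~\ref{ass:data}, for every $v\in\mathcal B$ there are $v_n\in\mathcal S$ such that $v_n\to v$ in $L^1$ and $\mathcal J[v_n]\to\mathcal J[v]$. If $v\in\mathcal A$, the sequence can be chosen so that $\|v_n-v\|_{BD}\to0$.
\end{theorem}

\begin{proof}
Let $\varepsilon>0$.

\medskip\noindent\textbf{Removal of the singular part.}
Let $v\in\mathcal B$, and let $(\zeta_i)_{i\ge1}\subset C_c^\infty(\Omega)$ be a nonnegative locally finite partition of unity. For mollifiers $\rho_i$, put
\[
 h_i:=\rho_i*(\zeta_iv)-\zeta_iv,\qquad g_i:=v\odot D\zeta_i .
\]
Both $v$ and $\div v$ belong to $L^q$. We can thus choose the radii of the mollifiers so small that the supports of the $h_i$ form a locally finite family of compact subsets of $\Omega$ and
\begin{gather*}
 \|h_i\|_{L^q}+\|\div h_i\|_{L^q}+\|\rho_i*g_i-g_i\|_{L^1}\le2^{-i}\varepsilon,\\
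 \rho_i*m^2\le(1+\varepsilon)m^2\quad\text{on }\supp\zeta_i .
\end{gather*}
The field $u:=v+\sum_ih_i=\sum_i\rho_i*(\zeta_iv)$ is smooth in $\Omega$. Since $\sum_ig_i=0$,
\[
 Eu=\sum_i\rho_i*(\zeta_iEv)+\sum_i(\rho_i*g_i-g_i).
\]
The triangle inequality for $N$ and Tonelli's theorem give $\mathcal E[u]\le(1+\varepsilon)\mathcal E[v]+C\varepsilon$.

Set $b:=\sum_i\div(mh_i)$, so that $\|b\|_{L^q}\lesssim\varepsilon$. Each $h_i$ has compact support, and hence
\[
 \int_\Omega m(u-v)\cdot D\varphi\,dy=-\int_\Omega b\varphi\,dy
\]
for every Lipschitz $\varphi$. In particular, $b$ has mean zero. Take $z\in W_0^{1,q}(\Omega;\Rr^d)$ with $\div z=b$ and $\|z\|_{W^{1,q}}\lesssim\varepsilon$. Then $mu-z$ lifts $j$. The field $v_\varepsilon:=u-z/m$ belongs to $\mathcal A$ and satisfies
\[
 \|v_\varepsilon-v\|_{L^1}\lesssim\varepsilon,\qquad
 \mathcal E[v_\varepsilon]\le(1+\varepsilon)\mathcal E[v]+C\varepsilon .
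\]
By Lemmas~\ref{lem:null} and~\ref{lem:lsc}, $\mathcal J[v_\varepsilon]\to\mathcal J[v]$ as $\varepsilon\to0$. Since $\mathcal J$ is continuous in the $BD$ norm, it remains to prove the last assertion of the theorem.

\medskip\noindent\textbf{Integrability of the full gradient.}
Let $v\in\mathcal A$ and $w:=mv$. Take a finite smooth partition of unity $(\chi_l)$ on $\overline\Omega$, each member of which is supported in $\Omega$ or in a graph chart. We have $E(\chi_lw)\in L^1(\Omega)$ and $\div(\chi_lw)=w\cdot D\chi_l\in L^q(\Omega)$.

In a chart with inward vertical direction $e$, mollify $(\chi_lw)(\cdot+te)$ at scale $\kappa t$. Here $\kappa$ is small in terms of the Lipschitz constant, so that at points of $\Omega$ only values inside $\Omega$ are used. Mollify the interior pieces without translation. These operations commute with derivatives in $\Omega$ and converge in $L^1$ and $L^q$ as $t\to0$. Summing the pieces, we find $u\in C^\infty(\overline\Omega;\Rr^d)$ with
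\[
 \|u-w\|_{BD}+\|\div u\|_{L^q(\Omega)}\le\varepsilon .
\]
There is $z\in W^{1,q}(\Omega;\Rr^d)$ with $\div z=\div u$ and $\|z\|_{W^{1,q}}\lesssim\varepsilon$: use a linear field for the mean of $\div u$ and Bogovski\u{\i}'s theorem for the rest.

The field $g:=w-u+z$ is divergence-free and $\|g\|_{BD}\lesssim\varepsilon$. By Theorem~\ref{thm:lifting}, its normal trace has a lifting $g'$ with $\|g'\|_{W^{1,1}}\lesssim\varepsilon$. Therefore
\[
 \widetilde w:=u-z+g'=w-g+g'
\]
belongs to $W^{1,1}$, lifts $j$, and satisfies $\|\widetilde w-w\|_{BD}\lesssim\varepsilon$.

\medskip\noindent\textbf{Interior smoothness.}
Choose $\lambda\in C^\infty(\Rr^d)$ that is positive on $\Omega$ and zero elsewhere. For $|h|\le1$ and small $t>0$, the map $\Phi(y):=y+t\lambda(y)h$ is a diffeomorphism of $\Rr^d$ that fixes every point outside $\Omega$. Set
\[
 w_{t,h}:=(\det D\Phi)\,(D\Phi)^{-1}\,\widetilde w\circ\Phi .
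\]
A change of variables gives
\[
 \int_\Omega w_{t,h}\cdot D\varphi\,dy=\int_\Omega\widetilde w\cdot D(\varphi\circ\Phi^{-1})\,dy=\int_\Gamma j\varphi\,d\sigma .
\]
As $t\to0$, $\Phi$ tends to the identity in $C^2$, so $w_{t,h}\to\widetilde w$ in $W^{1,1}$, uniformly in $h$. For a mollifier $\rho\in C_c^\infty(B_1(0))$, the average $w_t:=\int w_{t,h}\,\rho(h)\,dh$ thus lifts $j$ and converges to $\widetilde w$ in $W^{1,1}$. The substitution $p=y+t\lambda(y)h$ expresses $w_t(y)$ as the integral of $\widetilde w(p)$ against a kernel that is smooth for $y\in\Omega$. Hence $w_t\in C^\infty(\Omega;\Rr^d)$. For small $t$, we conclude that $w_t/m\in\mathcal S$ and $\|w_t/m-v\|_{BD}\lesssim\varepsilon$.
\end{proof}

\subsection{Identification of the relaxation}

\begin{theorem}[Relaxation identity]\label{thm:relaxation}
Under Assumption~\ref{ass:data}, let $\mathcal X$ be either $\mathcal S$ or $\mathcal A$. For every $v\in L^1(\Omega;\Rr^d)$,
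\[
 \inf\Bigl\{\liminf_{n\to\infty}\mathcal J[v_n]:v_n\in\mathcal X,\ v_n\to v\text{ in }L^1\Bigr\}
 =\begin{cases}\mathcal J[v],&v\in\mathcal B,\\+\infty,&v\notin\mathcal B.\end{cases}
\]
If $\M j\in L^1(\Gamma)$, then $\min_{\mathcal B}\mathcal J=\inf_{\mathcal A}\mathcal J=\inf_{\mathcal S}\mathcal J$. Otherwise all three classes are empty.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lsc} gives the lower bound and Theorem~\ref{thm:recovery} gives the upper bound. The remaining assertions follow from Theorem~\ref{thm:existence} and from Theorem~\ref{thm:recovery} applied to a minimizer.
\end{proof}

We now restate these results in the stream-function setting of \cite{AG}. Write $D^\perp\psi=(\partial_2\psi,-\partial_1\psi)$ and $\tau=(-\nu_2,\nu_1)$.

\begin{corollary}[The dense planar problem]\label{cor:planar}
Under Assumption~\ref{ass:data}, let $d=2$, let $m\equiv1$, and let $\Omega$ be simply connected. Let $\bar j\in W^{1,1}(\Gamma)$ satisfy $\partial_\tau\bar j=j$. The following are equivalent:
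\begin{enumerate}
\item[(i)] $\bar j$ is the trace of some $\psi\in W^{1,1}(\Omega)$ with $E(D^\perp\psi)\in L^1$, which is \cite[Assumption~3]{AG};
\item[(ii)] $\bar j$ is the trace of a function in $W^{2,1}(\Omega)$;
\item[(iii)] $\M j\in L^1(\Gamma)$.
\end{enumerate}
Every $\psi\in W^{1,1}(\Omega)$ with trace $\bar j$ and $D^\perp\psi\in BD(\Omega)$ is the limit, in $W^{1,1}$ and in energy, of functions in $W^{2,1}(\Omega)\cap C^\infty(\Omega)$ with trace $\bar j$.
\end{corollary}

\begin{proof}
Every divergence-free field in $BD(\Omega)\subset L^2$ has a stream function in $W^{1,2}(\Omega)$. For $\psi\in W^{1,1}(\Omega)$ and Lipschitz $\varphi$,
\[
 \int_\Omega D^\perp\psi\cdot D\varphi\,dy-\int_\Gamma j\varphi\,d\sigma=-\int_\Gamma(\psi-\bar j)\,\partial_\tau\varphi\,d\sigma .
\]
Since $\Gamma$ is connected, $D^\perp\psi$ lifts $j$ exactly when $\psi-\bar j$ is constant on $\Gamma$. We normalize this constant to zero. By Poincar\'e's inequality, $L^1$ convergence of velocities is then equivalent to $W^{1,1}$ convergence of stream functions. Apply Theorems~\ref{thm:lifting} and~\ref{thm:recovery}.
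\end{proof}

\section{Examples}\label{sec:examples}

We first show that the normal disappears from the criterion when it oscillates little. We then give two kinds of flux that no flow of finite energy can carry.

\subsection{Convex and piecewise smooth domains}

\begin{hyp}[Oscillation of the normal]\label{ass:normal}
For all $x\in\Gamma$ and $r>0$,
\[
 \iint_{(\Gamma\cap B_r(x))^2}\frac{|\nu(y)-\nu(z)|}{|y-z|^{d-1}}\,d\sigma(y)\,d\sigma(z)\lesssim r^{d-1}.
\]
\end{hyp}

It suffices to check this for small $r$. It holds on $C^{1,\alpha}$ domains, $\alpha>0$. It also holds on planar Lipschitz domains bounded by finitely many $C^{1,\alpha}$ arcs, because a corner contributes at most $C\int_0^{Cr}\!\int_0^{Cr}(s+t)^{-1}\,ds\,dt\lesssim r$. This covers all the domains in the explicit examples of \cite{AG}: the square, the disk and the annular sectors.

Convex domains satisfy the assumption as well. A convex Lipschitz graph function $\phi$ obeys $|D^2\phi|(B')\lesssim r^{d-2}$ on balls $B'\subset\Rr^{d-1}$ of radius comparable to $r$, as one sees by testing $\Delta\phi$ with a cutoff. Hence $\int_{B'}|D\phi(y+h)-D\phi(y)|\,dy\lesssim|h|r^{d-2}$ for $|h|\le2r$, and we integrate this against $|h|^{1-d}\,dh$.

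Define the following norm of smoothness zero, modeled on that of $B^0_{1,1}$:
\[
 \|j\|_*:=\|j\|_{L^1(\Gamma)}+\sum_Q\sigma(Q)\min_{t\in\Rr}\,[j-t]_Q .
\]

\begin{proposition}[A criterion without the normal]\label{prop:regular}
Under Assumption~\ref{ass:data},
\begin{equation}\label{eq:sufficient}
 \|j\|_*\lesssim\|j\|_{L^1(\Gamma)}+\iint_{\Gamma^2}\frac{|j(y)-j(z)|}{|y-z|^{d-1}}\,d\sigma(y)\,d\sigma(z).
\end{equation}
If Assumption~\ref{ass:normal} also holds, then $\|\M j\|_{L^1(\Gamma)}\approx\|j\|_*$.
\end{proposition}

\begin{proof}
For $Q\in\Dy_k$, let
\[
 \osc_Qf:=r_k^{2-2d}\iint_{(\Gamma\cap B_Q)^2}|f(y)-f(z)|\,d\sigma(y)\,d\sigma(z).
\]
Some value $a$ of $f$ satisfies $r_k^{1-d}\int_{\Gamma\cap B_Q}|f-a|\,d\sigma\lesssim\osc_Qf$. Write $Q\preceq P$ if $Q$ is $P$ or one of its descendants. Bounded overlap and $\sum_{2r_k>|y-z|}r_k^{1-d}\lesssim|y-z|^{1-d}$ give
\[
 \sum_{Q\preceq P}\sigma(Q)\osc_Qf\lesssim\iint_{(\Gamma\cap B_P)^2}\frac{|f(y)-f(z)|}{|y-z|^{d-1}}\,d\sigma(y)\,d\sigma(z).
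\]
With $f=j$ and \eqref{eq:seminorm}, this proves \eqref{eq:sufficient}.

Now let Assumption~\ref{ass:normal} hold and put $\gamma_Q:=\osc_Q\nu$. Then $\sum_{Q\preceq P}\sigma(Q)\gamma_Q\lesssim\sigma(P)$. Any scalar or vector family $(a_Q)$ satisfies $|a_Q|\le\sum_{P\succeq Q}|a_P-a_{\widehat P}|$. Consequently,
\begin{equation}\label{eq:carleson}
 \sum_Q\sigma(Q)\gamma_Q|a_Q|\lesssim\sum_P\sigma(P)|a_P-a_{\widehat P}| .
\end{equation}
Choose unit vectors $n_Q$ with $r_k^{1-d}\int_{\Gamma\cap B_Q}|\nu-n_Q|\,d\sigma\lesssim\gamma_Q$. Since $B_Q\subset B_{\widehat Q}$, we have $|n_Q-n_{\widehat Q}|\lesssim\gamma_{\widehat Q}$ for $Q\notin\Dy_0$.

For any family $c$,
\[
 [j-c_Q\cdot n_Q]_Q\le[j-c_Q\cdot\nu]_Q+C\gamma_Q|c_Q| .
\]
By \eqref{eq:carleson}, the sum in $\|j\|_*$ is at most $C\Sigma(c)$. Theorem~\ref{thm:lifting} and the trace inequality give $\|j\|_{L^1}\lesssim\|\M j\|_{L^1}$. Proposition~\ref{prop:dyadic} then yields $\|j\|_*\lesssim\|\M j\|_{L^1}$.

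Conversely, let $t_Q$ minimize $[j-t]_Q$, and let $\beta_Q$ be the minimum. We have $[1]_Q\approx1$ and $[f]_Q\le2^d[f]_{\widehat Q}$. Thus $|t_Q|\lesssim\|j\|_{L^1}$ for $Q\in\Dy_0$, and $|t_Q-t_{\widehat Q}|\lesssim\beta_Q+\beta_{\widehat Q}$ for the other cubes. It follows that $\sum_Q\sigma(Q)|t_Q-t_{\widehat Q}|\lesssim\|j\|_*$. Take $c_Q:=t_Qn_Q$. Since $|1-n_Q\cdot\nu|\le|\nu-n_Q|$,
\begin{align*}
 [j-c_Q\cdot\nu]_Q&\le\beta_Q+C\gamma_Q|t_Q|,\\
 |c_Q-c_{\widehat Q}|&\le|t_Q-t_{\widehat Q}|+C\gamma_{\widehat Q}|t_{\widehat Q}|\qquad(Q\notin\Dy_0).
\end{align*}
By \eqref{eq:carleson}, $\Sigma(c)\lesssim\|j\|_*$, and Proposition~\ref{prop:dyadic} completes the proof.
\end{proof}

Under Assumption~\ref{ass:normal}, a relaxed minimizer therefore exists for every H\"older continuous flux of mean zero. In the plane, finitely many jumps are also allowed. This includes constant flow rates through finitely many doors, for which the boundary primitive may have no $C^2$ extension.

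\subsection{Continuous fluxes of infinite energy}

We use two observations. First, suppose that, for each $k$ and each $Q\in\Dy_k$, the function $\varphi_Q$ vanishes outside $B_Q$ and satisfies $\Lip\varphi_Q\le1/r_k$ and $\int_\Gamma\varphi_Q\nu\,d\sigma=0$. Then $|\int_\Gamma\varphi_Qj\,d\sigma|\le r_k^{d-1}[j-c\cdot\nu]_Q$ for every $c\in\Rr^d$. By Proposition~\ref{prop:dyadic},
\begin{equation}\label{eq:test}
 \sum_Q\Bigl|\int_\Gamma\varphi_Qj\,d\sigma\Bigr|\lesssim\|\M j\|_{L^1(\Gamma)} .
\end{equation}
Second, let $(f_i)$ be a finite family of integrable functions, at most $n$ of which are nonzero at any point. By the Khintchine and Cauchy--Schwarz inequalities, there are signs $\epsilon_i=\pm1$ with
\begin{equation}\label{eq:signs}
 \Bigl\|\sum_i\epsilon_if_i\Bigr\|_{L^1}\gtrsim\Bigl\|\Bigl(\sum_if_i^2\Bigr)^{1/2}\Bigr\|_{L^1}\ge n^{-1/2}\sum_i\|f_i\|_{L^1}.
\end{equation}

\begin{proposition}[Generic nonexistence]\label{prop:generic}
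Let $\Omega$ and $m$ be as in Assumption~\ref{ass:data}. Let $X$ be the space of continuous functions of mean zero on $\Gamma$, with the uniform norm. Then $\mathcal B=\varnothing$ for all $j$ in a dense $G_\delta$ subset of $X$.
\end{proposition}

\begin{proof}
Let $Q\in\Dy_k$. By the bounds on surface measure, there is $\kappa=\kappa(\Omega)\in(0,1/2)$ such that $\Gamma\cap B_{r_k/2}(x_Q)$ contains $d+2$ points $p_i$ at mutual distances at least $2\kappa r_k$. The functions $\max\{\kappa-|y-p_i|/r_k,0\}$ are nonzero on disjoint balls. Some linear combination $\varphi_Q$ of them, whose largest coefficient has modulus one, satisfies the $d+1$ equations
\[
 \int_\Gamma\varphi_Q\,d\sigma=0,\qquad\int_\Gamma\varphi_Q\nu\,d\sigma=0 .
\]
It is admissible in \eqref{eq:test}, and $\|\varphi_Q\|_{L^1(\Gamma)}\gtrsim\sigma(Q)$.

By \eqref{eq:signs} and bounded overlap, a signed sum $F_n$ of the functions $\varphi_Q$ from the first $n$ generations has $\|F_n\|_{L^1(\Gamma)}\gtrsim\sqrt n$. Since $F_n$ has mean zero, the functional $j\mapsto\int_\Gamma F_nj\,d\sigma$ has norm at least $\|F_n\|_{L^1}/2$ on $X$. By the Banach--Steinhaus theorem, $\sup_n|\int_\Gamma F_nj\,d\sigma|=\infty$ on a dense $G_\delta$ set. For such $j$, \eqref{eq:test} gives $\M j\notin L^1(\Gamma)$, and Theorem~\ref{thm:existence} applies.
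\end{proof}

\subsection{Uniform inflow through a rough entrance}

On a general Lipschitz domain, even smoothness of the flux does not guarantee a lifting.

\begin{proposition}[A rough entrance]\label{prop:rough}
There are a bounded simply connected Lipschitz domain $\Omega\subset\Rr^2$ and a closed arc $\Gamma_{\rm in}\subsetneq\Gamma$ with the following property. If $m$ and $j$ satisfy Assumption~\ref{ass:data} and $j=-1$ on $\Gamma_{\rm in}$, then $\mathcal B=\varnothing$.
\end{proposition}

\begin{proof}
For an interval $I$, let $Z_I$ be the continuous function that vanishes outside $I$, is affine on each quarter of $I$, and takes the values $0,1,0,-1,0$ at the five division points. Then $\int Z_I=0$, $\|Z_I\|_{L^1}=|I|/2$, and $|Z_I'|=4/|I|$ almost everywhere on $I$.

For $n\ge1$, apply \eqref{eq:signs} to sufficiently many generations of dyadic subintervals of $A_n:=[2^{-n},2^{1-n}]$. This gives a finite family $\mathcal I_n$ of such intervals and signs $\epsilon_I$ for which
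\[
 F_n:=\sum_{I\in\mathcal I_n}\epsilon_IZ_I\quad\text{satisfies}\quad\|F_n\|_{L^1}\ge2 .
\]
Divide $A_n$ into equal dyadic cells $J$. Take them so small that every quarter of every $I\in\mathcal I_n$ is a union of cells and $\sum_{J\subset A_n}|\int_JF_n|\ge1$. Set
\[
 h_J:=2+\operatorname{sign}\int_JF_n,\qquad
 \phi:=\sum_{n\ge1}\sum_{J\subset A_n}\frac{|J|}4\sqrt{h_J^2-1}\;Z_J .
\]
Then $\Lip\phi\le\sqrt8$. On each cell $J$, we have $\sqrt{1+\phi'^2}=h_J$ almost everywhere, $\int_J\phi=0$, and $|\phi|<|J|$. Let
\[
 \Omega:=\{y\in\Rr^2:-1<y_1<2,\ \phi(y_1)<y_2<1\},
\]
and let $\Gamma_{\rm in}$ be the graph of $\phi$ over $[0,1]$.

Fix a Lipschitz function $\chi$ equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $[-1,1]$. For $I\in\mathcal I_n$, put $\varphi_I(y):=Z_I(y_1)\chi(y_2/|I|)$. This function equals $Z_I(y_1)$ on $\Gamma_{\rm in}$ and vanishes on the rest of $\Gamma$. Since $Z_I'$ is constant on each cell,
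\[
 \int_\Gamma\varphi_I\nu\,d\sigma=\int Z_I\,(\phi',-1)\,dy_1=\Bigl(-\int Z_I'\phi\,dy_1,\ 0\Bigr)=0 .
\]
If $j=-1$ on $\Gamma_{\rm in}$, then $\int F_n=0$ gives
\begin{equation}\label{eq:block}
 \sum_{I\in\mathcal I_n}\Bigl|\int_\Gamma\varphi_Ij\,d\sigma\Bigr|
 \ge\int F_n\sqrt{1+\phi'^2}\,dy_1=\sum_{J\subset A_n}\Bigl|\int_JF_n\Bigr|\ge1 .
\end{equation}

Given $I$, choose $k$ with $4|I|\le r_k<8|I|$ and a cube $Q\in\Dy_k$ whose closure contains the boundary point $(\min I,0)$. Then $\varphi_I$ vanishes outside $B_Q$ and $\Lip\varphi_I\lesssim1/r_k$. Each cube is chosen for a bounded number of intervals. Applying \eqref{eq:test} a bounded number of times and summing \eqref{eq:block} over $n$, we obtain $\|\M j\|_{L^1(\Gamma)}=\infty$. By Theorem~\ref{thm:existence}, $\mathcal B=\varnothing$.
\end{proof}

The flux in Proposition~\ref{prop:rough} can be the restriction of a function in $C^\infty(\Rr^2)$. In that case $\|j\|_*<\infty$ by \eqref{eq:sufficient}. Hence Assumption~\ref{ass:normal} cannot be omitted from Proposition~\ref{prop:regular}.

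\section{Conclusions and future directions}

On a bounded Lipschitz domain with a prescribed Lipschitz density bounded away from zero, integrability of $\M j$ decides whether an integrable flux of mean zero admits a relaxed collision-minimizing flow. The same quantity estimates the minimum from both sides, and $W^{1,1}$ velocities with the exact flux approach that minimum. The criterion depends jointly on the flux and on the oscillation of the boundary normal.

We have not addressed regularity of minimizers or the optimal constants in \eqref{eq:size}. Our constants depend on the Lipschitz norm and the lower bound of $m$, so densities that vanish or are themselves optimized require further work. For the shape optimization problems proposed in \cite{AG}, Proposition~\ref{prop:rough} shows that a Lipschitz bound on the boundary does not by itself keep the energy of a uniform inflow finite.

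\end{document}
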